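# Optimal-$k$ difference schemes in multivariate nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal-$k$ difference sequence of Dai, Tong and Tong minimizes the asymptotic variance of a difference-based variance estimator while removing polynomial trends of degree $k$. It is defined for one covariate and is computed by root-finding. We solve the problem on a lattice of any dimension $p$, for every rectangular window and every feasible $k$. The minimum has a closed form and is attained by an explicit weighted sum of squared differences. No quadratic estimator with the same lags and the same order of bias has a smaller asymptotic variance. The weights can be taken nonnegative for all windows if and only if $p\le2$ or $k\le2$. We also obtain the exact bias constant and risk bounds that are uniform in the window.

## 1 Introduction

Images and many spatial experiments yield noisy values of a smooth function on a lattice. We study the model
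$$Y_u=g(u/N)+\varepsilon_u,\qquad u\in\{1,\dots,N\}^p,$$
with sample size $n=N^p$. The mean function $g$ is unknown, and the errors are independent copies of a variable $\varepsilon$ with mean zero, variance $\sigma^2>0$ and finite fourth moment. The aim is to estimate $\sigma^2$.

Residual-based estimators first fit $g$ (Hall and Marron, 1990). Difference-based estimators remove it by local contrasts. For $p=1$, Rice (1984) and Gasser et al. (1986) used ordinary differences, and Hall et al. (1990) found the contrast of least asymptotic variance. Dai et al. (2022) connected these choices by minimizing the variance among contrasts that annihilate polynomials of degree $k$. Their main theorem expresses the minimum through the inverse of a Hankel matrix, and they list multivariate regression as a topic for future research.

Less is known for $p\ge2$. Hall et al. (1991) optimized the weights on planar pixel configurations and recommended averaging linear contrasts over two or four directions. Munk et al. (2005) showed that bias becomes more serious as $p$ grows, and introduced schemes that control it. Later work has concentrated on rates of convergence; see Cai et al. (2009) for lattices and Aronow and Lopatto (2026) for random designs. To our knowledge, the least variance for a given window and a given order of bias has not been determined.

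In this paper we determine it in every dimension, together with an explicit minimizer. The lower bound is a projection argument. The difficulty is to realize the projection by squared differences within the same window, since the Fejér–Riesz factorization is not available in several variables. We obtain such a representation from the orthogonal polynomials of the discrete arcsine distribution. We then find exactly the pairs $(p,k)$ for which nonnegative weights suffice in all windows. The theorem of Dai et al. (2022) is recovered at $p=1$.

Section 2 reviews the univariate problem. Section 3 constructs the optimal scheme, Section 4 studies the resulting estimator, and Section 5 gives numerical values. Section 6 concludes, and the proofs are in the Appendix.

## 2 Optimal-$k$ difference sequences

Let $p=1$ and $0\le k<r$. Consider sequences $(d_0,\dots,d_r)$ of unit norm that annihilate polynomials of degree $k$. The average of $(\sum_m d_mY_{u+m})^2$ over $u$ has asymptotic variance
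$$\frac1n\{\operatorname{var}(\varepsilon^2)+4\sigma^4\delta\},\qquad \delta=\sum_{c=1}^rD_c^2,\quad D_c=\sum_m d_md_{m+c}.\tag{1}$$
Theorem 1 of Dai et al. (2022) states that $\min\delta=V_k^{-1}(1,1)/4$, where $V_k=(\sum_{c=1}^rc^{2s+2t})_{0\le s,t\le k}$. Jiu and Li (2021) evaluate the determinants involved.

The proof of that theorem treats the $D_c$ as free variables. The minimizing values come from a real sequence only if $1+2\sum_cD_c\cos c\theta\ge0$, and this is not checked there. The condition says that the frequency response of a least squares smoothing filter is at most one. For $p=1$ this belongs to the classical stability theory of smoothing formulas (Schoenberg, 1948; Greville, 1966), and it also follows from Theorem 2 below. For $p\ge3$ we shall see that it can fail.

## 3 Optimal-$k$ difference scheme

### 3.1 Definition

Let $r=(r_1,\dots,r_p)$ have positive integer entries, and let $W=\prod_s\{0,\dots,r_s\}$ be the window. Write $|r|=\sum_sr_s$ and fix $0\le k<|r|$. A *difference array of degree $k$* is a vector $d\in\mathbb R^W$, extended by zero outside $W$, such that $\sum_md(m)m^\alpha=0$ for all multi-indices with $|\alpha|\le k$. No nonzero array has degree $|r|$.

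A *scheme* is a finite family of such arrays $d_t$ with real weights $w_t$ satisfying $\sum_tw_t\|d_t\|^2=1$. Its estimator is
$$\hat\sigma^2=\frac1{n'}\sum_u\sum_tw_t\Big\{\sum_{m\in W}d_t(m)Y_{u+m}\Big\}^2,\tag{2}$$
where $u$ runs over the $n'=\prod_s(N-r_s)$ positions at which $u+W$ lies in the lattice. The variance coefficient corresponding to (1) is
$$\delta=\frac12\sum_{c\ne0}D_c^2,\qquad D_c=\sum_tw_t\sum_md_t(m)d_t(m+c).$$

We denote by
$$\delta_k(r)\le\delta_k^+(r)\le\delta_k^{\rm one}(r)$$
the minima of $\delta$ over all schemes, over schemes with nonnegative weights, and over single arrays, respectively.

### 3.2 Properties and generating procedure

For scalar $r$ and $0\le j,l,m\le r$, define
$$\kappa_j=\frac{4j+1}{2r+1}\prod_{t=1}^j\frac{(2t-1)^2\{(2r+1)^2-(2t-1)^2\}}{(2t)^2\{(2r+1)^2-(2t)^2\}},\qquad b_j=\frac{(r+j)!}{(r-j)!\,(j!)^2\binom{4j}{2j}},$$
$$\gamma_{l,j}=\frac{4j+1}{1-4l^2}\prod_{t=1}^j\frac{4l^2-(2t-2)^2}{4l^2-(2t+1)^2},\qquad \omega(m)=4^{-r}\binom{2m}{m}\binom{2r-2m}{r-m}.\tag{3}$$
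Note that $\gamma_{l,j}=0$ for $j>l$. Let $\varphi_0,\dots,\varphi_r$ be the orthonormal polynomials of the discrete arcsine distribution $\omega$, and put $q_l(m)=\omega(m)\varphi_l(m)$.

For multi-indices in $W$, each of these symbols denotes the product over coordinates, with $r_s$ used in coordinate $s$. Set
$$K=\sum_{j\in W,\ |j|\le k}\kappa_j,\qquad a_l=1-\sum_{j\in W,\ |j|\le k}\gamma_{l,j}.$$

**Theorem 1.** *For every $p$, every $r$ and every $0\le k<|r|$, we have $K<1$ and*
$$\delta_k(r)=\frac{K}{2(1-K)}.$$
*The minimum is attained by the arrays $q_l$ with weights $w_l=a_l/(1-K)$, where $l\in W$ and $|l|>k$. All minimizers have the same coefficients $D_c$.*

We call this minimizer the *optimal-$k$ difference scheme*. To apply it, one expands the data in each window in the polynomials $\varphi_l$, discards the coefficients of total degree at most $k$, and adds the remaining squared coefficients with weights $w_l$. No roots need to be found, and $a_l$ does not depend on the window.

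The next theorem concerns the signs of the weights and the need for several arrays. Put $\nu(r)=\sum_s\min(r_s,2)$.

**Theorem 2.**

*(a) If $k\le2$ or $\nu(r)\le4$, then all weights in Theorem 1 are nonnegative, so $\delta_k^+(r)=\delta_k(r)$.*

*(b) If a set $S$ of coordinates satisfies $\sum_{s\in S}\min(r_s,2)\ge5$ and $\sum_{s\in S}r_s=k+2$, then $\delta_k^+(r)>\delta_k(r)$.*

*(c) If $p=1$, then $\delta_k^{\rm one}(r)=\delta_k(r)$. If $p\ge2$ and $k<\max_sr_s$, then $\delta_k^{\rm one}(r)>\delta_k(r)$.*

For $p,k\ge3$, part (b) applies to any $r$ beginning with $(k-1,2,1)$. It also applies whenever $\nu(r)\ge5$ and $k=|r|-2$. We therefore have two exact characterizations:

- Given $(p,k)$, nonnegative weights attain $\delta_k(r)$ for all windows if and only if $\min(p,k)\le2$.
- Given the window, they attain it for all $k$ if and only if $\nu(r)\le4$.

Part (c) recovers the univariate theorem. For $p\ge2$ it shows that the new scheme strictly improves on every single array, throughout the range of $k$ available to a univariate sequence in the window.

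As an example, take a $3\times3$ window and $k=1$, so that $K=27/175$. With $v_0=(3,2,3)$, $v_1=(-1,0,1)$ and $v_2=(1,-2,1)$, the scheme is given in Table 1.

**Table 1.** The optimal-1 scheme for $r=(2,2)$.

| Arrays | Weight of each |
|---|---|
| $v_1\otimes v_1$ | $700/9472$ |
| $v_2\otimes v_0,\ v_0\otimes v_2$ | $15/9472$ |
| $v_2\otimes v_1,\ v_1\otimes v_2$ | $80/9472$ |
| $v_2\otimes v_2$ | $22/9472$ |

## 4 Optimal-$k$ estimator

Let $\hat\sigma_k^2(r)$ be estimator (2) for the optimal-$k$ scheme. If some weights are negative, one may take its positive part, which cannot increase the mean squared error. We call $g$ *$(\beta,L)$-Hölder* if its partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous on $[0,1]^p$ with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Theorem 3.** *(a) If $r$ is fixed and $g\in C^{k+1}([0,1]^p)$, then*
$$\operatorname{bias}\{\hat\sigma_k^2(r)\}=\frac{N^{-2(k+1)}}{1-K}\sum_{l\in W,\ |l|=k+1}b_l\int_{[0,1]^p}(\partial^lg)^2+o(N^{-2(k+1)}).$$

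*(b) Let $g$ be $(\beta,L)$-Hölder with $0<\beta\le k+1$. For all $r$ with $k<|r|\le N/2$,*
$$|\operatorname{bias}\{\hat\sigma_k^2(r)\}|\le C(|r|/N)^{2\beta},$$
$$\Big|n\operatorname{var}\{\hat\sigma_k^2(r)\}-\operatorname{var}(\varepsilon^2)-\frac{2\sigma^4K}{1-K}\Big|\le C(|r|/N)^{\min(\beta,1)},$$
*where $C$ depends only on $p,k,\beta,L$ and $E\varepsilon^4$.*

For fixed $p$ and $k$, the formula for $\kappa_j$ gives $K=O(1/\prod_sr_s)$. Suppose that $p/4<\beta\le k+1$, $|r|\to\infty$ and $|r|=o(N^{1-p/(4\beta)})$. Then part (b) yields
$$n\operatorname{MSE}\{\hat\sigma_k^2(r)\}\to\operatorname{var}(\varepsilon^2)$$
uniformly over the Hölder class. This is the efficiency bound derived for one covariate by Tong et al. (2013).

For a fixed window, the optimality extends beyond estimators of the form (2). The next result allows coefficients that vary arbitrarily with the location and with $N$.

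**Theorem 4.** *Fix $r$ and $k$. For each $N$, let $A$ be a symmetric $n\times n$ matrix with $A_{uv}=0$ unless $|u_s-v_s|\le r_s$ for all $s$. Suppose that $Y^\top AY$ has bias $o(N^{-2k})$ for every infinitely differentiable $g$. Then, at $g=0$,*
$$\liminf_{N\to\infty}n\operatorname{var}(Y^\top AY)\ge\operatorname{var}(\varepsilon^2)+\frac{2\sigma^4K}{1-K}.$$

## 5 Numerical comparison

Table 2 evaluates the excess variance $4\delta$ for cubic windows from Theorem 1; no simulation is involved. As a planar benchmark in the spirit of Hall et al. (1991), we average the univariate optimal-$k$ estimator over the two axes and the two diagonals. These directions use disjoint nonzero lags, so averaging divides $\delta$ by four. The two planar estimators have the same window and the same order of bias, although their bias constants differ.

**Table 2.** Values of $4\delta$ when all $r_s$ are equal.

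| $(r_s,k)$ | $p=1$ | $p=2$, four directions | $p=2$, optimal | $p=3$, optimal |
|---|---|---|---|---|
| (2, 0) | 0.500 | 0.125 | 0.083 | 0.016 |
| (2, 1) | 1.889 | 0.472 | 0.365 | 0.088 |
| (3, 0) | 0.333 | 0.083 | 0.042 | 0.006 |
| (3, 1) | 1.000 | 0.250 | 0.162 | 0.030 |
| (3, 2) | 2.620 | 0.655 | 0.433 | 0.093 |
| (4, 1) | 0.686 | 0.172 | 0.093 | 0.014 |

For fixed $k$, the benchmark is of order $r_s^{-1}$ and the optimum is of order $r_s^{-p}$. The ratio of the two planar columns is therefore unbounded as the window grows.

## 6 Conclusion

We have solved the optimal-$k$ problem for rectangular windows in all dimensions. The solution is a sum of squares for every degree in the plane, and for degrees up to two in every dimension.

Two questions remain. When $k\ge3$ and $\nu(r)\ge5$, we have not classified the individual pairs $(r,k)$ with $\delta_k^+(r)=\delta_k(r)$; in particular, equality might hold for all sufficiently large windows. We have also not found the value of $\delta_k^{\rm one}(r)$ for $p\ge2$.

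## Appendix

Let $P_r$ and $T_r$ be the Legendre and Chebyshev polynomials. For scalar $r$ and $0\le l\le r$, put
$$Q_l(\theta)=\Big\{\mu_l\frac{(r-l)!}{(r+l)!}\Big\}^{1/2}\sin^l(\theta/2)\,P_r^{(l)}(\cos(\theta/2)),$$
where $\mu_0=1$ and $\mu_l=2$ for $l\ge1$. We use the following classical facts (Olver et al., 2010, Chapter 18).

**(F1)** The addition theorem:
$$P_r\Big(\cos\frac\theta2\cos\frac{\theta'}2+\sin\frac\theta2\sin\frac{\theta'}2\cos\psi\Big)=\sum_{l=0}^rQ_l(\theta)Q_l(\theta')\cos l\psi.$$

**(F2)** $P_r(\cos(\theta/2))=\sum_{m=0}^r\omega(m)e^{\mathrm i(m-r/2)\theta}$.

**(F3)** $P_r(1-2t)=\sum_m\eta_mt^m$, where $\eta_0=1$ and $(m+1)^2\eta_{m+1}=-(r-m)(r+m+1)\eta_m$. In particular, $P_r^{(l)}(1)=(r+l)!/\{2^ll!(r-l)!\}$.

**(F4)** $T_{2l}=\sum_{j=0}^l\gamma_{l,j}P_{2j}$, a limiting case of Gegenbauer's connection formula. Evaluation at 1 gives $\sum_j\gamma_{l,j}=1$. The leading coefficients give $\mu_l\gamma_{l,l}=16^l/\binom{4l}{2l}$.

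**(F5)** The orthonormal polynomials $\chi_t$ of counting measure on $\{-r,\dots,r\}$ satisfy $c\chi_t(c)=\lambda_{t+1}\chi_{t+1}(c)+\lambda_t\chi_{t-1}(c)$ for $t<2r$, where $\lambda_t^2=t^2\{(2r+1)^2-t^2\}/\{4(4t^2-1)\}$.

The use of (F1) with $\theta'=\theta$ as a source of squares is familiar from Weinstein (1991). Inner products of trigonometric polynomials are taken with respect to the uniform probability measure on the torus. We begin with two lemmas.

**Lemma 1.** *Let $p=1$, $y=\sin^2(\theta/2)$ and $h_j=\sum_{l=j}^r\gamma_{l,j}Q_l^2$ for $0\le j\le r$.*

*(i) $|\sum_mq_l(m)e^{\mathrm im\theta}|^2=Q_l(\theta)^2$.*

*(ii) $h_j$ is a polynomial in $y$ of degree at most $r$, divisible by $y^j$, and $h_j(\theta)=b_j\theta^{2j}+O(\theta^{2j+2})$.*

*(iii) The $h_j$ are orthogonal, $\sum_jh_j=1$, and $\|h_j\|^2=\langle h_j,1\rangle=\kappa_j$.*

*Proof.* (i) The function $\mathrm i^lQ_l$ is a real polynomial in $\mathrm i\sin(\theta/2)$ and $\cos(\theta/2)$ whose monomials have degrees $r,r-2,\dots$. Hence
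$$\mathrm i^lQ_l(\theta)=\sum_{m=0}^r\tilde q_l(m)e^{\mathrm i(m-r/2)\theta}$$
with real $\tilde q_l$. Since $Q_l=O(\theta^l)$, the vector $\tilde q_l$ annihilates polynomials of degree less than $l$.

Setting $\psi=0$ in (F1) and comparing coefficients with (F2) gives
$$\sum_l\tilde q_l(m)\tilde q_l(m')=\omega(m)\mathbf 1\{m=m'\}.$$
The square matrix $(\tilde q_l(m)/\sqrt{\omega(m)})$ is thus orthogonal, so the functions $\tilde q_l/\omega$ form an orthonormal basis of $L^2(\omega)$. Polynomials of degree at most $l$ are orthogonal to the members with index above $l$. By counting dimensions, they form the span of the first $l+1$ members. Therefore $\tilde q_l=\pm q_l$.

(ii) Each $Q_l^2$ is a polynomial in $y$ of degree at most $r$, divisible by $y^l$. The coefficient of $\theta^{2j}$ in $h_j$ is
$$\gamma_{j,j}\,\mu_j\frac{(r-j)!}{(r+j)!}\,4^{-j}P_r^{(j)}(1)^2,$$
which equals $b_j$ by (F3) and (F4).

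(iii) Put $\theta'=\theta$, $x=\cos(\psi/2)$ and $z=1-x^2$. By (F1) and (F4),
$$F(\theta,x):=P_r(1-2yz)=\sum_lQ_l(\theta)^2T_{2l}(x)=\sum_jh_j(\theta)P_{2j}(x).$$
Taking $x=1$ gives $\sum_jh_j=1$.

Define the operators
$$\mathcal Ah=4\,\partial_\theta(y\,\partial_\theta h)+4r(r+1)yh,\qquad \mathcal Bv=-\partial_x(z\,\partial_xv).$$
Direct differentiation gives
$$\mathcal Ay^m=2m(2m+1)y^m+4(r-m)(r+m+1)y^{m+1},$$
$$\mathcal Bz^m=2m(2m+1)z^m-4m^2z^{m-1}.$$
The recursion in (F3) then shows that $\mathcal AF=\mathcal BF$. Legendre's equation reads $\mathcal BP_{2j}=2j(2j+1)P_{2j}$, so $\mathcal Ah_j=2j(2j+1)h_j$. As $\mathcal A$ is symmetric on trigonometric polynomials, the $h_j$ are orthogonal. Since they sum to one, $\|h_j\|^2=\langle h_j,1\rangle$.

To evaluate this norm, let $H_j(\theta)=\sum_{c=-r}^r\chi_{2j}(c)e^{\mathrm ic\theta}$. The $H_j$ are orthonormal and even, and $H_j=O(\theta^{2j})$. Thus, for each $t$, both $(H_j)_{j\ge t}$ and $(h_j)_{j\ge t}$ are orthogonal bases of the span of $y^t,\dots,y^r$. It follows that $h_j$ is a nonzero multiple of $H_j$. The identity $\|h_j\|^2=\langle h_j,1\rangle$ forces the multiple to be $\chi_{2j}(0)$. Finally, (F5) at $c=0$ gives
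$$\|h_j\|^2=\chi_{2j}(0)^2=\frac1{2r+1}\prod_{t=1}^j\frac{\lambda_{2t-1}^2}{\lambda_{2t}^2}=\kappa_j.\qquad\square$$

For general $p$, define $h_j$ and $Q_l$ as products over coordinates. Parts (i) and (iii) of Lemma 1 carry over to these products. Put
$$h^*=\sum_{j\in W,\ |j|>k}h_j.$$
The sum is nonempty, so $\|h^*\|^2=\langle h^*,1\rangle=1-K>0$.

**Lemma 2.** *Let $f$ be a real trigonometric polynomial with frequencies in $\prod_s\{-r_s,\dots,r_s\}$. If $\langle f,1\rangle=1$ and $f(\theta)=O(\|\theta\|^{2k+2})$ at the origin, then $\|f\|^2\ge1/(1-K)$. Equality holds if and only if $f=h^*/(1-K)$.*

*Proof.* Let $\bar f$ be the average of $f$ over all sign changes of the coordinates. It is a polynomial in the variables $y_s=\sin^2(\theta_s/2)$. By its order of vanishing, it lies in the span of the monomials $y^j$ with $j\in W$ and $|j|>k$. By Lemma 1 and a dimension count, the $h_j$ with $|j|>k$ form a basis of this span.

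Hence $1-h^*=\sum_{|j|\le k}h_j$ is orthogonal to $\bar f$. Being invariant under sign changes, it is also orthogonal to $f$. Thus $\langle f,h^*\rangle=1$, and the Cauchy–Schwarz inequality gives both claims. $\square$

### Proof of Theorem 1

For any scheme, the function
$$f(\theta)=\sum_cD_ce^{\mathrm ic\cdot\theta}=\sum_tw_t\Big|\sum_md_t(m)e^{\mathrm im\cdot\theta}\Big|^2\tag{4}$$
satisfies the conditions of Lemma 2, and $\|f\|^2=1+2\delta$. Therefore $\delta\ge K/\{2(1-K)\}$, with equality exactly when $f=h^*/(1-K)$.

By (F4),
$$a_l=\sum_{j\le l,\ |j|>k}\gamma_{l,j},\tag{5}$$
where $j\le l$ is meant coordinatewise. In particular, $a_l=0$ for $|l|\le k$. Interchanging the sums in the definition of $h^*$ gives
$$h^*=\sum_{l\in W,\ |l|>k}a_lQ_l^2.$$
The array $q_l$ annihilates $m^\alpha$ unless $\alpha\ge l$, so it has degree $k$ when $|l|>k$. By Lemma 1(i), the proposed family has $f=h^*/(1-K)$. This function has mean one, so the family is a scheme, and it attains the bound. $\square$

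### Proof of Theorem 2

**(a)** Fix $l\in W$ with $|l|>k$. Since $\nu(l)\le\nu(r)$, it suffices to prove $a_l\ge0$ in the following two cases.

*Case 1: $\nu(l)\le4$.* We distribute powers of $1-z$ among the factors of a generating function, a standard device for positive polynomial sums (see Askey and Gasper, 1976). Write $\succeq$ for coefficientwise inequality of power series. For scalar $l$, put
$$\Gamma_l(z)=\sum_{j=0}^l\frac{\gamma_{l,j}}{\gamma_{l,l}}z^{l-j}.$$
By (3), for $1\le j\le l$,
$$\frac{\gamma_{l,j-1}}{\gamma_{l,j}}=\frac{l-j-1/2}{l-j+1}\cdot\frac{(4j-3)(l+j+1/2)}{(4j+1)(l+j-1)}.\tag{6}$$
The first factor is the ratio of the coefficients of $z^{l-j+1}$ and $z^{l-j}$ in $(1-z)^{1/2}$. The second lies in $(0,1)$, because its denominator exceeds its numerator by $4l-2j+1/2$. All nonconstant coefficients of $(1-z)^{1/2}$ are negative, so $\Gamma_l\succeq(1-z)^{1/2}$.

Also, $\Gamma_0=1$ and $\Gamma_1=1-z/4\succeq(1-z)^{1/4}$. Negative powers of $1-z$ have nonnegative coefficients, and hence
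$$\Gamma_l(z)(1-z)^{-\min(l,2)/4}\succeq1\qquad\text{for all }l\ge0.$$

For a multi-index $l$, equation (5) shows that $a_l/\gamma_{l,l}$ is the coefficient of $z^{|l|-k-1}$ in
$$\frac{\prod_s\Gamma_{l_s}(z)}{1-z}=(1-z)^{-\{1-\nu(l)/4\}}\prod_s\Big\{\Gamma_{l_s}(z)(1-z)^{-\min(l_s,2)/4}\Big\}.$$
When $\nu(l)\le4$, every factor on the right has nonnegative coefficients. Since $\gamma_{l,l}>0$, we obtain $a_l\ge0$.

*Case 2: $k\le2$ and $\nu(l)\ge5$.* By (3), the triple $(|\gamma_{t,0}|,|\gamma_{t,1}|,|\gamma_{t,2}|)$ equals
$$(\tfrac13,\tfrac43,0),\qquad(\tfrac1{15},\tfrac{16}{21},\tfrac{64}{35}),\qquad(\tfrac1{35},\tfrac4{21},\tfrac{384}{385})$$
for $t=1,2,3$, and each entry decreases for $t\ge3$. The triple is therefore bounded by the first three coefficients of $(1+4z)/3$ if $t=1$, and of $(1+4z)^3/15$ if $t\ge2$.

Suppose that $l$ has $e_1$ entries equal to 1 and $e_2$ entries at least 2. Put $M(t)=1+4t+16\binom t2$. Then
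$$|1-a_l|\le3^{-e_1}15^{-e_2}M(e_1+3e_2).$$
Since $M(t+1)\le2M(t)$ for $t\ge3$, this bound decreases in each of $e_1,e_2$ on the set $e_1+2e_2\ge5$. The minimal points of that set are $(5,0)$, $(3,1)$, $(1,2)$ and $(0,3)$. There the bound equals $181/243$, $265/405$, $365/675$ and $613/3375$. All four values are below one, so $a_l>0$.

**(b)** The matrices $G=\sum_tw_td_td_t^\top$ of nonnegative schemes are exactly the positive semidefinite matrices of trace one that annihilate polynomials of degree $k$. They form a compact set, so $\delta_k^+(r)$ is attained. If it equalled $\delta_k(r)$, then (4) and Lemma 2 would give $h^*\ge0$. We exhibit a negative value.

In one dimension, $h_j(0)=\mathbf 1\{j=0\}$. Moreover $Q_r(\pi)\ne0$, while $Q_{r-1}(\pi)=0$ because $P_r^{(r-1)}$ is odd. Thus $h_r(\pi)>0$, and (6) gives
$$\frac{h_{r-1}(\pi)}{h_r(\pi)}=\frac{\gamma_{r,r-1}}{\gamma_{r,r}}=-\rho_r,\qquad\rho_r=\frac{4r-3}{4(2r-1)}\ge\frac5{24}\min(r,2).$$

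Take $\theta_s=\pi$ for $s\in S$ and $\theta_s=0$ otherwise. Only indices $j$ supported on $S$ contribute to $h^*(\theta)$, and they must satisfy $|j|\ge\sum_{s\in S}r_s-1$. Hence
$$h^*(\theta)=\Big(1-\sum_{s\in S}\rho_{r_s}\Big)\prod_{s\in S}h_{r_s}(\pi).$$
This is negative, since $\sum_{s\in S}\rho_{r_s}\ge25/24$.

**(c)** For $p=1$, part (a) gives $h^*\ge0$. By the Fejér–Riesz theorem, a nonnegative cosine polynomial of degree at most $r$ equals $|\sum_{m=0}^rd_me^{\mathrm im\theta}|^2$ for some real $d$. Applied to $h^*/(1-K)$, this yields a unit vector $d$ attaining $\delta_k(r)$. It has degree $k$ because $h^*=O(\theta^{2k+2})$.

Now let $p\ge2$ and, after relabelling, $r_1\ge k+1$. The minimum over single arrays is attained by compactness. Suppose that a unit array $d$ attains $\delta_k(r)$. Comparing terms of degree $2k+2$ in $h^*=(1-K)f$ gives
$$\sum_{j\in W,\ |j|=k+1}b_j\theta^{2j}=(1-K)\Big\{\sum_md(m)\frac{(m\cdot\theta)^{k+1}}{(k+1)!}\Big\}^2.$$
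Define
$$\Phi(t)=\sum_{j=0}^J\phi_jt^j,\qquad\phi_j=b_{k+1-j}(r_1)\,b_j(r_2),\qquad J=\min(k+1,r_2)\ge1.$$
Setting $\theta=(1,t,0,\dots,0)$ shows that $\Phi(t^2)=R(t)^2$ for a real polynomial $R$. Since $R(-t)^2=R(t)^2$ and $R(0)\ne0$, the polynomial $R$ is even. Thus $\Phi$ is itself the square of a real polynomial.

On the other hand,
$$\frac{b_{j+1}(r)}{b_j(r)}=\frac{(r+j+1)(r-j)(2j+1)}{2(j+1)(4j+1)(4j+3)}$$
decreases in $j$, and its value at $j=1$ is less than $9/70$ times its value at $j=0$. Put $\tau_j=\phi_{j+1}/\phi_j$ for $j<J$ and $\tau_J=0$. Then the $\tau_j$ decrease and $\tau_1/\tau_0<9/70$. At $t=-2/\tau_0$, the terms of $\Phi$ alternate in sign and decrease in modulus from the linear term onward. Therefore
$$\Phi(-2/\tau_0)\le\phi_0(1-2+4\tau_1/\tau_0)<0,$$
which is a contradiction. $\square$

### Proof of Theorem 3

**(a)** The bias is (2) with $Y_u$ replaced by $g(u/N)$. Expand $g$ to order $k+1$ at $u/N$. As $q_l$ annihilates $m^\alpha$ unless $\alpha\ge l$, we have, uniformly in $u$ and for $|l|>k$,
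$$\sum_mq_l(m)g\Big(\frac{u+m}N\Big)=\mathbf 1\{|l|=k+1\}\frac{\partial^lg(u/N)}{N^{k+1}}\sum_m\frac{q_l(m)m^l}{l!}+o(N^{-k-1}).$$
If $|l|=k+1$, then $a_l=\gamma_{l,l}$ by (5). Lemma 1(i) and (ii) then give $a_l\{\sum_mq_l(m)m^l/l!\}^2=b_l$. Squaring and taking Riemann sums proves the claim.

**(b)** We first bound the weights uniformly in $r$. For scalar indices,
$$|\gamma_{l,j}|=\frac{4j+1}2\Big|\int_{-1}^1T_{2l}P_{2j}\Big|\le4j+1.$$
Next, choose $l\in W$ with $|l|=k+1$. The normalized tensor product of ordinary differences of orders $l_s$ is an array of degree $k$ with at most $2^{k+1}$ nonzero entries. Its function (4) satisfies $0\le f\le2^{k+1}$ and has mean one. Lemma 2 gives $1/(1-K)\le\|f\|^2\le2^{k+1}$. Hence all weights satisfy $|w_l|\le\bar w$, with $\bar w$ depending only on $p$ and $k$.

Let $G=\sum_lw_lq_lq_l^\top$. By the Cauchy–Schwarz and Bessel inequalities in $L^2(\omega)$,
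$$|v^\top Gv'|\le\bar w\|v\|_\omega\|v'\|_\omega,\qquad v,v'\in\mathbb R^W.\tag{7}$$
A polynomial of degree at most $k$ may be subtracted from either argument without changing the left side. On each window, $g$ is within $\Delta=C(|r|/N)^\beta$ of such a polynomial.

Write $\hat\sigma_k^2(r)=Y^\top AY$, and let $g$ also denote the vector of means. Any vector $v$ on the lattice satisfies $\sum_u\|v_{u+\cdot}\|_\omega^2\le\|v\|^2$. Summing (7) over windows therefore gives
$$\|A\|_{\rm op}\le\bar w/n',\qquad\|Ag\|\le\bar w\Delta/\sqrt{n'},\qquad|g^\top Ag|\le\bar w\Delta^2.\tag{8}$$
Since $\operatorname{tr}A=1$, the last inequality is the bias bound.

The variance of a quadratic form is
$$\operatorname{var}(\varepsilon^2)\sum_uA_{uu}^2+2\sigma^4\sum_{u\ne v}A_{uv}^2+4\sigma^2\|Ag\|^2+4E(\varepsilon^3)\sum_uA_{uu}(Ag)_u.\tag{9}$$
We have $n\ge n'\ge n(1-|r|/N)\ge n/2$. By (8), the last two terms of (9) are $O(\Delta/n)$.

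If $r_s<u_s\le N-r_s$ for all $s$, then $A_{u,u+c}=D_c/n'$ for every $c$. Such a row contributes $\{\operatorname{var}(\varepsilon^2)+4\sigma^4\delta_k(r)\}/n'^2$ to the first two terms. There are at most $2n|r|/N$ other rows, and each contributes $O(n^{-2})$ by the operator norm bound. Since $\delta_k(r)\le2^k$, adding the contributions proves the variance bound. $\square$

### Proof of Theorem 4

Put $D_c^{(N)}=\sum_uA_{u,u+c}$ and $f_N(\theta)=\sum_cD_c^{(N)}\cos(c\cdot\theta)$. The bias condition at $g=0$ gives $D_0^{(N)}=1+o(N^{-2k})$. Consequently $g^\top Ag=o(N^{-2k})$ for every smooth $g$. At $g=0$, equation (9) and the Cauchy–Schwarz inequality give
$$n\operatorname{var}(Y^\top AY)\ge\operatorname{var}(\varepsilon^2)(D_0^{(N)})^2+2\sigma^4\sum_{c\ne0}(D_c^{(N)})^2.\tag{10}$$

We may assume that the lower limit is finite. Along a subsequence attaining it, the coefficients of $f_N$ are bounded. Passing to a further subsequence, they converge to those of an even trigonometric polynomial $f$ with mean one.

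Adding the values of $g^\top Ag$ for $g(x)=\cos(\xi\cdot x)$ and $g(x)=\sin(\xi\cdot x)$ gives $f_N(\xi/N)=o(N^{-2k})$ for every $\xi\in\mathbb R^p$. By Taylor's formula, the polynomials
$$\sum_{|\alpha|\le2k}N^{2k-|\alpha|}\,\partial^\alpha f_N(0)\,\xi^\alpha/\alpha!$$
tend to zero pointwise, and hence coefficientwise. So $\partial^\alpha f(0)=0$ for $|\alpha|\le2k$. Since $f$ is even, $f(\theta)=O(\|\theta\|^{2k+2})$. Lemma 2 gives $\|f\|^2-1\ge K/(1-K)$, and passing to the limit in (10) completes the proof. $\square$
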